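# Resource allocation without diminishing returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker repeatedly splits a budget among $K$ resources and observes noisy marginal returns. For smooth concave returns with Łojasiewicz exponent $\beta\in(1,2]$, Fontaine, Mannor and Perchet obtain average regret $\widetilde O(T^{-\beta/2})$ without knowing $\beta$. We determine how far their assumptions can be weakened. Concavity and smoothness can both be removed, at no cost in rate or adaptivity. Two constructions show where this stops. If the Łojasiewicz inequality is replaced by the Tsybakov growth condition, which is equivalent to it under concavity, the minimax regret for smooth returns becomes $\widetilde\Theta((K/T)^{\beta/(4-\beta)})$. Adaptation to $\beta$ is then impossible, and we find the whole trade-off between exponents. If separability is dropped instead, the minimax regret becomes $\widetilde\Theta(T^{-\beta/(K-2)})$ for every $K\ge5$.

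**Keywords:** stochastic optimization, resource allocation, non-concave rewards, lower bounds

## 1 Introduction

Models of resource allocation usually assume that each additional unit given to a resource earns less than the previous one. Many activities behave in this way only past some threshold. A new production line or an advertising campaign has increasing returns at first, so its reward curve is S-shaped. The sign of a gradient then no longer tells on which side the optimum lies.

In this paper we study the sequential problem of Fontaine, Mannor and Perchet (2020), hereafter FMP, when returns need not diminish. The decision maker observes only noisy gradients and wants to minimize the regret. FMP assume a separable, concave and smooth reward that satisfies an inductive Łojasiewicz inequality. For $\beta\le2$, their nested binary search has regret $O(K(\log(T)^{\log_2K+1}/T)^{\beta/2})$. The power of $T$ is optimal, so we ask which assumptions it requires.

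For concave objectives, Juditsky and Nesterov (2014) and Ramdas and Singh (2013) obtain this power adaptively for the function error. For smooth non-concave Łojasiewicz objectives with independent noise, the best guarantee we know is the rate $T^{-\beta/(4-\beta)}$ of tuned stochastic gradient ascent (Fontaine, De Bortoli and Durmus, 2021; Fatkhullin et al., 2022). Masiha, Kiyavash and Thiran (2026) study dimension-free lower bounds for such classes. Variance reduction essentially restores $T^{-\beta/2}$ locally (Masiha et al., 2026), but it uses $\beta$ and queries several points with the same noise. Without smoothness, Kornowski and Shamir (2021) show that approaching a stationary point takes time exponential in the dimension.

**Overview of the results and plan of the paper.** None of the following classes assumes concavity. The rates hold for $\beta\in(1,2]$ and are tight up to logarithmic factors, for fixed $K$ in the first and last rows.

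| Rewards | Minimax regret | Adaptation to $\beta$ |
|---|---|---|
| Separable, Łojasiewicz (Section 3) | $T^{-\beta/2}$ | possible |
| Separable, smooth, Tsybakov (Section 4) | $(K/T)^{\beta/(4-\beta)}$ | impossible |
| Łojasiewicz, $K\ge5$ (Section 5) | $T^{-\beta/(K-2)}$ | possible |

Our algorithm rests on the fact that a connected set of good allocations projects onto an interval for each resource. Each return can therefore be reconstructed on that interval by integrating noisy derivatives, while playing only good allocations. Under a growth condition alone, good allocations may be separated by valleys, and comparing them requires sampling in the valleys.

Section 2 sets up the model. The proofs are in the appendices.

## 2 Model and Assumptions

### 2.1 Problem setting

Let $K,T\ge2$ and let $\Delta^K$ be the simplex. We write $\|\cdot\|$ for the $\ell_1$ norm, $|\cdot|$ for the Euclidean norm, and $B(a,r)=\{x\in\Delta^K:\|x-a\|\le r\}$. The letter $C$ denotes universal constants.

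At round $t$ the decision maker plays $x^{(t)}\in\Delta^K$ and observes $\nabla F(x^{(t)})+\zeta^{(t)}$. The noise $\zeta^{(t)}\in[-1,1]^K$ is centered given the past and the choices made at round $t$. The horizon is known, and the regret is
$$R(T)=\frac1T\sum_{t=1}^T\operatorname{gap}(x^{(t)}),\qquad \operatorname{gap}(x)=\max_{\Delta^K}F-F(x).$$
Except in Section 5, we make the following assumption.

**Assumption 1.** $F(x)=\sum_kf_k(x_k)$, where each $f_k$ is $C^1$ on $[0,1]$ and $|f_k'|\le1$.

Our lower bounds hold against randomized algorithms. They use non-decreasing rewards and i.i.d. noise coordinates with density $\cos^2(\pi z/2)$ on $[-1,1]$.

### 2.2 The complexity classes

The slope of $F$ on the simplex is
$$\sigma(x)=\limsup_{y\to x,\ y\in\Delta^K}\frac{(F(y)-F(x))_+}{\|y-x\|}.$$
Under Assumption 1, $2\sigma(x)=\max_kf_k'(x_k)-\min_{k:x_k>0}f_k'(x_k)$. The *Łojasiewicz inequality* with parameters $c>0$ and $\beta\ge1$ is
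$$\operatorname{gap}(x)\le c\,\sigma(x)^\beta\qquad\text{for all }x\in\Delta^K.\tag{Ł}$$
The assumptions of FMP with constant $c$ imply (Ł) with constant $2^{\beta+1}Kc$ (Proposition 10).

For $\beta\in(1,2]$, put $\kappa=\beta/(\beta-1)$ and let $X^\star$ be the set of maximizers. The *Tsybakov condition* is
$$\operatorname{gap}(x)\ge\mu\big(\operatorname{dist}(x,X^\star)/2\big)^\kappa\qquad\text{for all }x\in\Delta^K,\tag{T}$$
with the distance taken in $\ell_1$. For concave rewards, (Ł) and (T) are equivalent up to constants, as FMP point out.

Fix $\mu\in(0,10^{-4}]$. Let $\mathcal T_\beta$ be the class of rewards satisfying Assumption 1 and (T), with $f_k(0)=0$ and with each $f_k'$ non-negative and $1$-Lipschitz. Since the simplex has diameter $2$, we have $\mathcal T_2\subset\mathcal T_\beta$.

## 3 Separable rewards under the Łojasiewicz inequality

### 3.1 Description of the main algorithm

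The basic routine explores around an allocation $a$ by successive elimination (Even-Dar et al., 2006). It estimates increments from gradients at random intermediate points, as in Zhang et al. (2020). Put $Z=2\log(K+1)$, and let $\nu_k(u)=1/(Z(|u-a_k|+r/K))$, a probability density on $[a_k-r,a_k+r]$.

**Algorithm 1:** $\mathrm{Survey}(a,r,\gamma,D)$, with radius $r>0$, accuracy $\gamma\le r/2$ and depth $D\ge0$.

Set $U_0=B(a,r)$. For $i=1,\dots,\lceil\log_2(r/\gamma)\rceil$, with $\gamma_i=r2^{-i}$ and $n_i=\lceil2^{10}4^iZ^2\log T\rceil$:

1. For each $k$, let $J_k=\{x_k:x\in U_{i-1}\}$ and repeat $n_i$ times: draw $u\sim\nu_k$. If $u\in J_k$, play a point of $U_{i-1}$ with $k$-th coordinate $u$, and record the $k$-th coordinate $Y$ of the feedback. Otherwise play $a$ and record $Y=0$.
2. Place on $J_k$ a grid of mesh $\gamma_i/(2K)$ through $a_k$, and add the endpoints. At a grid point $v$, let $\hat f_k(v)$ be the average of $\operatorname{sign}(v-a_k)\mathbf 1\{u\text{ is between }a_k\text{ and }v\}\,Y/\nu_k(u)$. Interpolate linearly, and set $\hat G(x)=\sum_k\hat f_k(x_k)$.
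3. Let $U_i$ be the connected component of $a$ in $\{x\in U_{i-1}:\hat G(x)\ge-D-\gamma_i\}$.

Return a maximizer $y$ of the last $\hat G$ on the last $U_i$, together with $\hat g=\hat G(y)$.

Write $G=F-F(a)$ and $\Lambda=K\log^2(K)\log(T)$. Let $V$ be the connected component of $a$ in $\{x\in B(a,r):G(x)\ge-D\}$.

**Lemma 1.** *The full length of a call is within a universal factor of $\Lambda(r/\gamma)^2$. With probability at least $1-1/T$, all calls made during the $T$ rounds satisfy the following.*

1. *If the call is completed, then $|\hat g-G(y)|\le\gamma$ and $\hat g\ge\max\{0,\max_VG-\gamma\}$.*
2. *The gaps of the points played sum to at most $C\Lambda(r/\gamma)^2(\operatorname{gap}(a)+D+\gamma)$.*

The main algorithm repeatedly asks whether a gain $\gamma$ is available at slope $\varepsilon$. The procedure $\mathrm{Test}(a,\gamma,\varepsilon)$ runs $\mathrm{Survey}(a,\gamma/\varepsilon,\gamma/4,0)$. It *succeeds* and returns $y$ if $\hat g\ge3\gamma/4$, and it *fails* otherwise.

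**Algorithm 2.** Start from any $a$, with $\gamma=2$ and $\varepsilon=1$. Run $\mathrm{Test}(a,\gamma,\varepsilon)$ repeatedly until time $T$.

- After a success, set $a\leftarrow y$ and $\gamma\leftarrow2\gamma$.
- After a failure, set $\gamma\leftarrow\gamma/2$ and $\varepsilon\leftarrow0.95\,\varepsilon$.

### 3.2 Analysis in the non-concave case

Call a test *correct* if it succeeds with $F(y)\ge F(a)+\gamma/2$, or fails with $\operatorname{gap}(a)\le c\varepsilon^\beta+\gamma$. The next lemma uses a potential of the kind found in trust-region analyses (Blanchet et al., 2019).

**Lemma 2.** *Let $\beta\le3$. As long as all earlier tests are correct, the input of the $j$-th test satisfies*
$$\operatorname{gap}(a)+\gamma/2\le3\varepsilon^3+7c\varepsilon^\beta\qquad\text{and}\qquad\varepsilon\le0.95^{\,j/2-1}.$$

**Theorem 3.** *Under Assumption 1 and (Ł), Algorithm 2 satisfies*
$$\mathbb ER(T)\le Cc\Big(\frac{\Lambda\log T}{T}\Big)^{\beta/2}+\frac{C\Lambda}T\quad\text{if }\beta\le2,$$
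$$\mathbb ER(T)\le C\Big(1+\frac{c}{\min\{\beta-2,1\}}\Big)\frac\Lambda T\quad\text{if }\beta>2.$$

The algorithm uses neither $c$ nor $\beta$, and the maximizer need not be unique. For $K=2$ these are the rates of FMP, logarithms included. For larger $K$, the power of $\log T$ no longer grows with $K$.

### 3.3 Lower bound

Algorithm 2 reads only one coordinate of the gradient per round. With that feedback, its dependence on $K$ is also optimal up to logarithms.

**Proposition 4.** *Let $\beta\in(1,2]$ and $T\ge K$, and suppose that the algorithm chooses $m$ coordinates to observe in each round. Then some concave reward satisfying Assumption 1 and (Ł) with $c=16$ has $\mathbb ER(T)\ge c_\beta(K/(mT))^{\beta/2}$, where $c_\beta>0$ depends only on $\beta$.*

## 4 Separable rewards under the Tsybakov condition

For a given algorithm, let $\mathcal R_\beta=\sup_{F\in\mathcal T_\beta}\mathbb ER(T)$. The algorithm may use the whole gradient.

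### 4.1 Lower bound

**Theorem 5.** *For every algorithm, every $\beta\in(1,2)$ and every $\eta\in(0,1]$,*
$$\mathcal R_2\le10^{-9}\frac{K}{\mu^2\eta^2T}\quad\Longrightarrow\quad\mathcal R_\beta\ge\frac\mu{24}\,\eta^{\beta/(2-\beta)}.$$

The construction has one concave resource and $K-1$ S-shaped ones. It creates $K$ peaks at distance $2r$ from each other, whose heights differ by about $r^\kappa$. The difference affects the gradient only in valleys of depth about $r^2$. Information must therefore be bought with bad actions, as in hard partial monitoring games (Bartók et al., 2014).

### 4.2 A matching algorithm

We combine Survey with the shrinking radii of Juditsky and Nesterov (2014), and allow it to descend into the valleys.

**Algorithm 3**, with parameters $\eta\in(0,1]$ and $q\in\{1,2\}$. Start from any $a_0$. For $j\ge0$, put $\rho_j=2^{-j}$ and let $a_{j+1}$ be the point returned by $\mathrm{Survey}(a_j,2\rho_j,\mu\eta\rho_j^q/8,\rho_j^2)$.

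**Theorem 6.** *With $q=2$, Algorithm 3 satisfies, simultaneously for all $\beta\in(1,2]$,*
$$\mathcal R_\beta\le2\mu\,\eta^{\beta/(2-\beta)}+C\frac{\Lambda\log T}{\mu^2\eta^2T},$$
*where the first term is absent for $\beta=2$. With $q=1$ and a choice of $\eta$ independent of $\beta$, its last center has expected gap $\widetilde O((K/T)^{\beta/2})$ on $\mathcal T_\beta$.*

Theorems 5 and 6 match for every $\eta$, so they describe the whole trade-off between the classes. Similar trade-offs are known for unknown smoothness in continuum-armed bandits (Locatelli and Carpentier, 2018; Hadiji, 2019).

**Corollary 7.** *Fix $\mu$ and $1<\beta<\beta'\le2$.*

1. *For $T\ge K$, the minimax regret on $\mathcal T_\beta$ is $\widetilde\Theta((K/T)^{\beta/(4-\beta)})$.*
2. *For fixed $K$, an algorithm with $\mathcal R_{\beta'}=\widetilde O(T^{-\beta'/(4-\beta')})$ has $\mathcal R_\beta=\widetilde\Omega\big(T^{-\frac{\beta}{2-\beta}\cdot\frac{2-\beta'}{4-\beta'}}\big)$, which is polynomially worse than minimax.*

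*Proof.* We have $\mathcal R_2\le\min\{\mathcal R_\beta,\mathcal R_{\beta'}\}$. For the first claim, take $\eta=(K/T)^{(2-\beta)/(4-\beta)}$ in both theorems. For the second, take in Theorem 5 the value $T^{-(2-\beta')/(4-\beta')}$ divided by a large enough power of $\log T$. ∎

Thus an algorithm with regret $\widetilde O(1/T)$ under quadratic growth has regret at least $1/\operatorname{polylog}(T)$ on every other class. Moreover, for $\beta<2$, regret minimization is polynomially harder than function-error minimization. The first claim also holds at $\beta=2$; see the end of Appendix C.

## 5 Non-separable rewards

In this section we only assume that $F$ is continuous, and that it is $C^1$ with $\|\nabla F\|_\infty\le1$ near all but finitely many points of $\Delta^K$. The feedback at the exceptional points is arbitrary. Hidden constants may depend on $K$ and $\beta$.

**Theorem 8.** *Let $K\ge5$ and $\beta\in(1,2]$.*

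1. *There is $c=c(K,\beta)$ such that, for large $T$ and every algorithm, some reward satisfying (Ł) has $\mathbb ER(T)=\Omega(T^{-\beta/(K-2)})$.*
2. *Some algorithm, which uses neither $c$ nor $\beta$, has $\mathbb ER(T)=\widetilde O((1+c)T^{-\beta/(K-2)})$ for every reward satisfying (Ł).*

Hence Theorem 3 needs separability. The example adapts the hidden channel of Kornowski and Shamir (2021) to fixed dimension: a thin ridge leaves an apparent maximum in an unknown direction. The upper bound runs Algorithm 2 with another test, based on the trapping method of Vavasis (1993) and Bubeck and Mikulincer (2020).

## 6 Conclusion

The adaptive rate $T^{-\beta/2}$ follows from separability and the Łojasiewicz inequality. Once concavity is removed, the first cannot be dropped and the second cannot be relaxed to a growth condition.

Three questions remain open. We do not know whether the polynomial dependence on $K$ in Theorem 3 is needed with full gradient feedback. Theorem 8 does not settle $K\in\{3,4\}$ or smooth non-separable rewards. Finally, our bounds count observations, and we have not made the algorithms computationally efficient in $K$.

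## Appendix A. Two results on the Łojasiewicz inequality

The first is the argument of Ekeland (1974), carried out inside a connected component.

**Lemma 9.** *Suppose that Assumption 1 and (Ł) hold, and define $V$ with $D=0$. If $\max_VG<\varepsilon r$, then $\operatorname{gap}(a)\le c\varepsilon^\beta+\varepsilon r$.*

*Proof.* Let $z$ maximize $G(x)-\varepsilon\|x-a\|$ on the compact set $V$. Then $\varepsilon\|z-a\|\le G(z)<\varepsilon r$, so $\|z-a\|<r$. If $\sigma(z)>\varepsilon$, then $G$ increases at a rate above $\varepsilon$ along a short feasible segment starting at $z$. This segment lies in $V$, contradicting the choice of $z$. Hence $\operatorname{gap}(a)=\operatorname{gap}(z)+G(z)\le c\varepsilon^\beta+\varepsilon r$. ∎

FMP place the resources at the leaves of a binary tree, padded with zero returns, which has fewer than $2K$ internal nodes. Let $H_v(s)$ be the best reward obtainable below node $v$ with budget $s$. Their inductive assumption is that, for siblings $u,w$ and every $s$, the function $g(z)=H_u(z)+H_w(s-z)$ satisfies $\max g-g\le c|g'|^\beta$ on $[0,s]$.

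**Proposition 10.** *For concave non-decreasing $C^1$ returns, this assumption implies (Ł) with constant $2^{\beta+1}Kc$.*

*Proof.* Fix $x$ and let $x_v$ be its budget below $v$. Put $M=\max_kf_k'(x_k)$ and $m=\min_{x_k>0}f_k'(x_k)$. We claim that $H_v'(x_v)\le M$, and that $H_v'(x_v)\ge m$ when $x_v>0$.

If $x$ splits $x_v$ optimally, this is the optimality condition. Otherwise an optimal split $y$ has $y_j<x_j$ and $y_k>x_k$ for some $j,k$, and
$$f_j'(x_j)\le f_j'(y_j)\le H_v'(x_v)=f_k'(y_k)\le f_k'(x_k).$$

Now $\operatorname{gap}(x)$ is the sum of $H_v(x_v)-H_u(x_u)-H_w(x_w)$ over internal nodes $v$ with children $u,w$. In a non-zero term, the child with the smaller derivative has positive budget. The term is therefore at most $c(M-m)^\beta=c(2\sigma(x))^\beta$. ∎

## Appendix B. Analysis of the algorithms for separable rewards

### B.1 Proof of Lemma 1

The length is $K\sum_in_i$, which has the stated order.

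Condition on the history before stage $i$. Since $U_{i-1}$ is connected and contains $a$, the set $J_k$ is an interval containing $a_k$. Each term averaged in $\hat f_k(v)$ thus has conditional mean $f_k(v)-f_k(a_k)$. Its absolute value is at most $2Zw_k(v)$, where $w_k(v)=|v-a_k|+r/K$. By the Azuma–Hoeffding inequality,
$$|\hat f_k(v)-f_k(v)+f_k(a_k)|\le\frac{\gamma_i}{4r}w_k(v)\tag{1}$$
fails with probability at most $2\exp(-n_i4^{-i}/(128Z^2))\le2T^{-8}$.

At most $T$ stages are completed. Each has $Kn_i\le T$, hence at most $K(4K2^i+3)\le7T^2$ grid points. So (1) holds throughout with probability at least $1-14T^{-5}\ge1-1/T$.

The function $w_k$ is affine between grid points, and interpolation adds an error of at most $\gamma_i/(2K)$. Since $\sum_kw_k(x_k)\le2r$ on $B(a,r)$, we get $|\hat G-G|\le\gamma_i$ on $U_{i-1}$. By induction, $V\subset U_i$ and $G\ge-D-2\gamma_i$ on $U_i$. Together with $\hat G(a)=0$, this proves the first claim.

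Points played at stage $i$ have gap at most $\operatorname{gap}(a)+D+4\gamma_i$; for $i=1$ this follows from the Lipschitz bound. The second claim follows from $\sum_iKn_i\gamma_i\le C\Lambda r^2/\gamma$. ∎

### B.2 Proof of Lemma 2

Let $\Phi=\operatorname{gap}(a)+\gamma/2$. Initially $\Phi\le3$. A success does not increase $\Phi$ and leaves $\varepsilon$ unchanged. At a failure, $\Phi\le c\varepsilon^\beta+3\gamma/2$, so the new potential is
$$\Phi-\frac\gamma4\le\frac56\Phi+\frac16c\varepsilon^\beta\le\frac67\big(3\varepsilon^3+7c\varepsilon^\beta\big).$$
Since $6/7<0.95^3\le0.95^\beta$, the first inequality follows by induction.

After $s$ successes and $m$ failures, $2^{1+s-m}=\gamma\le2\Phi\le6$, so $s\le m+1$. At the $j$-th test $s+m=j-1$, which gives $m\ge j/2-1$. ∎

### B.3 Proof of Theorem 3

We may assume $T\ge\Lambda$, since $R(T)\le2$. We may also assume $\beta\le3$, since $\sigma\le1$. We work on the event of Lemma 1, whose complement contributes at most $2/T$.

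A successful test has $G(y)\ge\gamma/2$. A failed test has $\max_VG<\gamma=\varepsilon r$, so Lemma 9 applies. Hence all tests are correct. Suppose that $J$ tests are started, with slopes $\varepsilon_j$. Lemmas 1 and 2 give
$$TR(T)\le C\Lambda\sum_{j\le J}\big(\varepsilon_j+c\,\varepsilon_j^{\beta-2}\big).$$
The geometric decay in Lemma 2 gives $\sum_j\varepsilon_j\le C$, and it settles the case $\beta>2$.

The first $J-1$ tests are completed and $\varepsilon_J\ge0.95\,\varepsilon_{J-1}$. Hence $\sum_j\varepsilon_j^{-2}\le CT/\Lambda$, and so $J\le C\log T$. For $\beta\le2$, Hölder's inequality gives $\sum_j\varepsilon_j^{\beta-2}\le J^{\beta/2}(CT/\Lambda)^{1-\beta/2}$, as required. ∎

### B.4 Proof of Theorem 6

We work on the event of Lemma 1. Suppose that some maximizer $x^\star$ lies in $B(a_j,2\rho_j)$. By smoothness, $F\ge F(a_j)-|x^\star-a_j|^2/8\ge F(a_j)-\rho_j^2$ on the segment $[a_j,x^\star]$. Thus $x^\star\in V$, and
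$$\operatorname{gap}(a_{j+1})\le\mu\eta\rho_j^q/4\le\mu\eta\rho_{j+1}^q.$$
In all cases, $\hat g\ge0$ gives $\operatorname{gap}(a_{j+1})\le\operatorname{gap}(a_j)+\mu\eta\rho_j^q/8$.

Let $m\ge1$ be the first index with $\operatorname{dist}(a_m,X^\star)>2\rho_m$, if there is one. By (T), $\mu\rho_m^\kappa<\mu\eta\rho_m^q$. This is impossible if $\kappa=q$. Otherwise $\rho_m<\eta^{1/(\kappa-q)}$, and all later centers have gap at most $2\mu\eta\rho_m^q$. Hence, for every $j$,
$$\operatorname{gap}(a_j)\le2\rho_j^q+2\mu\eta^{\kappa/(\kappa-q)},\tag{2}$$
without the last term if $\kappa=q$.

For $q=2$, call $j$ has length of order $\Lambda/(\mu\eta\rho_j)^2$, so at most $C\log T$ calls start. The last term of (2) is paid at most once per round, and $\kappa/(\kappa-2)=\beta/(2-\beta)$. By the last paragraph of B.1, the remaining regret is at most $C\Lambda/(\mu\eta)^2$ per call. This proves the first claim.

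For $q=1$, take $\eta=\min\{1,C\mu^{-1}\sqrt{\Lambda\log(T)/T}\}$. If $\eta=1$, the claim is trivial. Otherwise at least $\log_2T$ calls are completed, and (2) is at most $2/T+2\mu\eta^\beta$. ∎

## Appendix C. Lower bounds for separable rewards

### C.1 A change of measure

For two rewards $F,F'$, let $\delta_t$ be the restriction of $\nabla(F'-F)(x^{(t)})$ to the observed coordinates. Put $\mathcal I=\sum_t|\delta_t|^2$.

**Lemma 11.** *If $\mathbb E_F\mathcal I\le10^{-3}$, then $\mathbb P_{F'}(A)\ge\mathbb P_F(A)-1/3$ for every event $A$ determined by the allocations.*

*Proof.* The square root of the noise density is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. The Hellinger affinity between the noise vector and its shift by $\delta$ is therefore at least $1-\pi^2|\delta|^2/8$.

Let $\mathbb Q$ be the law of the interaction when round $t$ uses $F'$ if $\sum_{s\le t}|\delta_s|^2\le10^{-2}$, and uses $F$ otherwise. By backward induction, when an amount $b$ of this allowance remains, the conditional laws of the future under $\mathbb Q$ and $\mathbb P_F$ have affinity at least $1-\pi^2b/8$. The total variation distance between $\mathbb Q$ and $\mathbb P_F$ is thus at most $\sqrt{2\pi^2/800}=\pi/20$.

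The laws $\mathbb Q$ and $\mathbb P_{F'}$ agree on $\{\mathcal I\le10^{-2}\}$. Markov's inequality then gives $\mathbb P_{F'}(A)\ge\mathbb P_F(A)-1/10-\pi/20$. ∎

We also use the following inequality, for $h,s\ge0$ and $w=s^{\kappa-1}$:
$$h^\beta/\beta-hs+s^\kappa/\kappa\le|h-w|\,|h^{\beta-1}-w^{\beta-1}|\le|h-w|^\beta.\tag{3}$$
It holds because the left side is convex in $s$, has derivative $w-h$, and vanishes at $s=h^{\beta-1}$.

In the next two proofs, $s=1-x_K=\sum_{k<K}x_k$. Given $r$, we let $A_k$ be the event that $x_k^{(t)}\ge r/2$ in at least half of the rounds.

### C.2 Proof of Proposition 4

Put $h=\frac1{10}\sqrt{(K-1)/(mT)}$, $r=h^{\beta-1}$ and $w=s^{\kappa-1}$. Define $F_0$ by $f_K'(u)=\frac12+\frac14(1-u)^{\kappa-1}$ and $f_k'=\frac12$ for $k<K$. Let $F_k=F_0+hx_k/4$. These rewards are concave, with
$$4\operatorname{gap}_0=s^\kappa/\kappa,\qquad4\operatorname{gap}_k=h^\beta/\beta-hx_k+s^\kappa/\kappa.$$

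In every case $4\operatorname{gap}\le(8\sigma)^\beta$, which gives (Ł) with $c=16$:

- Under $F_0$, we have $8\sigma=w$.
- Under $F_k$, if a resource other than $k$ and $K$ is funded, then $8\sigma=\max\{h,w\}$.
- Otherwise $x_k=s$ and $8\sigma\ge|h-w|$, so (3) applies.

Under $F_0$, some $k<K$ is observed at most $mT/(K-1)$ times in expectation. For the pair $(F_0,F_k)$ this gives $\mathbb E_0\mathcal I\le1/1600$. By Lemma 11, either $\mathbb P_0(A_k)\ge1/2$ or $\mathbb P_k(A_k^c)\ge1/6$.

If $x_k\ge r/2$, then $4\operatorname{gap}_0\ge2^{-\kappa}h^\beta/\kappa$. If $x_k<r/2$, then $4\operatorname{gap}_k\ge(1/\beta-1/2+2^{-\kappa}/\kappa)h^\beta$. The result follows. ∎

### C.3 Proof of Theorem 5

**The rewards.** Put $r=\frac12\eta^{1/(\kappa-2)}$ and
$$\Gamma=\mu(2r)^\kappa=4\mu\eta r^2=\mu\eta^{\beta/(2-\beta)}.$$
Define the double well
$$W(u)=\frac{u^2(r-u)^2}{2r^2}\ \text{ on }[0,r],\qquad W(u)=2(u-r)^2\ \text{ on }[r,1].$$
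Let $\psi(v)$ equal $0$ for $v\le1/3$, $1$ for $v\ge2/3$, and $3(3v-1)^2-2(3v-1)^3$ in between. It is non-decreasing, with $\psi(1/2)=1/2$, $|\psi'|\le9/2$ and $|\psi''|\le54$.

For $\theta\in\{-1,0,1\}^{K-1}$ with at most one entry equal to $1$, define $F_\theta$ by
$$f_k(u)=\frac u2+\frac{u^2-W(u)}8+\theta_k\Gamma\psi(u/r)\quad(k<K),\qquad f_K(u)=\frac u2+\frac{2u-u^2}8.$$
On $[0,r]$ we have $W''\in[-1/2,1]$ and $\Gamma|\psi''|/r^2\le216\mu$. So for $k<K$, almost everywhere, $f_k''\in(0,1/2)$ on $[0,r]$ and $f_k''=-1/4$ on $[r,1]$. All the returns are $1$-smooth, with derivatives in $[1/4,3/4]$.

**Growth.** A direct computation gives $\operatorname{gap}_\theta=Q+\Gamma P$, where
$$Q=\frac18\Big(s^2-\sum_{k<K}x_k^2+\sum_{k<K}W(x_k)\Big),\qquad P=\max\{0,\max_k\theta_k\}-\sum_{k<K}\theta_k\psi(x_k/r).$$
Both functions are non-negative. Let $\mathcal Z$ consist of $e_K$ and the points $(1-r)e_K+re_k$ for $k<K$. Then $Q$ vanishes on $\mathcal Z$, and $P$ vanishes at some point of $\mathcal Z$.

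Put $d=\operatorname{dist}(x,\mathcal Z)$, $u=\max_{k<K}x_k$ and $b=\min\{u,|u-r|\}$. We have $d\le2(s-u+b)$, $W(u)\ge b^2/8$ and $s^2-\sum_{k<K}x_k^2\ge(s-u)^2$. By the Cauchy–Schwarz inequality,
$$Q\ge\frac{(s-u+b)^2}{72}\ge\frac{d^2}{288}.$$
In particular $F_0\in\mathcal T_2$.

For general $\theta$, let $d^\star=\operatorname{dist}(x,X^\star)\le d+2r$, and let $z$ be a nearest point of $\mathcal Z$. If $d\ge r/3$ or $P(z)=0$, then $d^\star\le7d$, so $Q\ge(d^\star/2)^2/3528$. Otherwise $P(x)=P(z)\ge1$ and $d^\star\le7r/3$, so $\operatorname{gap}_\theta(x)\ge\Gamma\ge\mu(d^\star/2)^\kappa$. Hence $F_\theta\in\mathcal T_\beta$.

**Information.** Let $N_k$ count the rounds with $x_k^{(t)}\in(r/3,2r/3)$. On this interval $W/8\ge r^2/324$, so
$$\sum_{k<K}\mathbb E_0N_k\le324\,T\mathcal R_2/r^2.$$
The gradients of $F_0$ and $F_{\pm e_k}$ differ only in these rounds, and by at most $9\Gamma/(2r)=18\mu\eta r$. For some $k$, and both signs, the hypothesis therefore gives
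$$\mathbb E_0\mathcal I\le\frac{324^2\mu^2\eta^2T\mathcal R_2}{K-1}\le2.1\cdot10^{-4}.$$

If $\mathbb P_0(A_k)\ge1/2$, take $\theta=-e_k$; then $\operatorname{gap}_\theta\ge\Gamma/2$ whenever $x_k\ge r/2$. Otherwise take $\theta=e_k$; then $\operatorname{gap}_\theta\ge\Gamma/2$ whenever $x_k<r/2$. In both cases, Lemma 11 shows that $R(T)\ge\Gamma/4$ with probability at least $1/6$ under $F_\theta$. ∎

**Two variants.** The minimax lower bound does not rely on ties. Use $\theta=(-1,\dots,-1)$ as the reference, and change one entry to $+1$. Both rewards have a unique maximizer. With $\mathcal R_\beta$ in place of $\mathcal R_2$, the bound on $\mathcal I$ is only multiplied by four. If $A_k$ has probability at least $1/2$ under the reference, the reference itself has regret at least $\Gamma/8$. Otherwise Lemma 11 applies as before.

For $\beta=2$ and $T\ge K$, the lower bound $\Omega(K/T)$ follows from the proof above with $\eta=1$, $\Gamma=4\mu r^2$ and $r=1/2$. Then every $F_\theta$ lies in $\mathcal T_2$, so $\mathcal R_2\ge\min\{10^{-9}K/(\mu^2T),\mu/24\}$.

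## Appendix D. Proof of Theorem 8

Throughout, $p=K-2\ge3$.

### D.1 The lower bound

The Euclidean unit sphere of $E=\{v:\sum_kv_k=0\}$ has dimension $p$. For a suitable $h=\Theta(T^{-1/p})$, it contains $2T$ disjoint open caps of angular radius $\pi h$, with centers $\omega_1,\dots,\omega_{2T}$. Take $T$ large enough that $(2h)^{\beta-1}<1/(2K)$. Define $C^1$ functions on the sphere by
$$\phi_0=-h,\qquad\phi_i(\omega)=h\cos\tau,\quad\text{where }\tau=\min\{\angle(\omega,\omega_i)/h,\pi\}.$$

Fix an apex $z\in\Delta^K$ with all coordinates at least $1/(2K)$. Write the projection of $x-z$ onto $E$ as $\rho\omega$ with $|\omega|=1$, and set
$$H_i(x)=\rho\,\phi_i(\omega)-\rho^\kappa/\kappa,\qquad F_i(x)=\tfrac12\textstyle\sum_kx_k+\lambda H_i(x).$$
For small $\lambda=\lambda(\beta)>0$, the partial derivatives of $F_i$ lie in $[0,1]$ on $\Delta^K\setminus\{z\}$. For $i\ge1$, the maximum of $H_i$ is $h^\beta/\beta$, attained at $z+h^{\beta-1}\omega_i$.

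**The Łojasiewicz inequality.** Fix $i\ge1$. It suffices to check (Ł) for $H_i$ with its Euclidean slope $\varsigma$ on the simplex. At the apex, $\varsigma=h$ and the gap is $h^\beta/\beta$. Elsewhere put $w=\rho^{\kappa-1}$. The radial derivative is $\phi_i-w$, the tangential gradient has norm $\sin\tau$, and the gap is at most $3(w+h)^\beta$.

If $w\ge2h$ or $\phi_i\le-h/2$, moving toward the apex shows that $\varsigma\ge(w+h)/3$, which suffices. Otherwise $x$ is in the relative interior, so $\varsigma\ge\max\{|\phi_i-w|,\sin\tau\}$. There are then two cases.

- If $\phi_i\le0$, then $\varsigma\ge1/2$, which suffices.
- If $\phi_i>0$, then $h-\phi_i\le h\sin^2\tau\le\min\{\varsigma,\varsigma^\beta\}$. Hence $|h-w|\le2\varsigma$. By (3), the gap is at most $|h-w|^\beta+\rho(h-\phi_i)\le5\varsigma^\beta$.

**The apex is never played.** Temporarily define the gradient at $z$ to be zero. For every $z$ and $i$, the law of the random seed and the observations is absolutely continuous with respect to the product of the seed law and Lebesgue measure. Each seed and observation sequence determines only $T$ allocations. By Fubini's theorem, almost every $z$ is therefore played with probability zero under every $F_i$. Fix such a $z$. The feedback at $z$ is then irrelevant.

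**Conclusion.** Under $F_0$, the allocations meet at most $T$ of the $2T$ cones spanned by the caps. Some cone $i$ is thus missed with probability at least $1/2$. The same holds under $F_i$, because the gradients agree outside that cone. There $H_i\le0$, so $\mathbb E_iR(T)\ge\lambda h^\beta/(2\beta)$. ∎

### D.2 The upper bound

We first show how to maximize over a $p$-dimensional set. Below, $\widetilde O$ also hides logarithms of the relative accuracies. Each elementary estimate is made with failure probability $T^{-2}$, so all completed estimates are accurate with probability at least $1-1/T$. We work on that event.

**Lemma 12.** *Let $F-\Psi$ be known and $1$-Lipschitz. Let $S\subset\Delta^K$ be compact with diameter at most $2r$, and suppose that its $s$-separated subsets have size $O((r/s)^p)$ for $s\le r$. Given $b\in S$ and $\gamma\le r/2$, one can find $b'\in S$ with*
$$\Psi(b')\ge\max\{\Psi(b),\ \max_S\Psi-\gamma\}$$
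*in $\widetilde O((r/\gamma)^p)$ rounds, with $\sum_t(\Psi(b)-\Psi(x^{(t)}))_+=\widetilde O(\gamma(r/\gamma)^p)$.*

*Proof.* Put $\gamma_i=r2^{-i}$ and $U_0=S$. At stage $i\ge1$, we maintain that $U_{i-1}$ contains $\{x\in S:\Psi(x)\ge\Psi(b)\}$, and that $\Psi\ge\Psi(b)-8\gamma_i$ on $U_{i-1}$.

Let $N_0=\{b\}$. For $1\le l\le i+2$, let $N_l$ be a maximal $\gamma_l$-separated subset of $U_{i-1}$. Join each point of $N_l$ to a nearest point of $N_{l-1}$. This gives $O(2^{pl})$ segments of length at most $4\gamma_l$.

Sample gradients uniformly on each segment. By Azuma–Hoeffding, $\widetilde O(4^{i-l})$ rounds estimate its increment within $\gamma_i/(2i+4)$. Each of these rounds loses $O(\gamma_l)$ relative to $\Psi(b)$. Since $p\ge3$, the length and the loss of the stage are respectively
$$\widetilde O\Big(\sum_l2^{pl}4^{i-l}\Big)=\widetilde O(2^{pi})\qquad\text{and}\qquad\widetilde O\Big(\sum_l2^{pl}4^{i-l}\gamma_l\Big)=\widetilde O(2^{pi}\gamma_i).$$

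Summing the increments along the chain from a nearest point of $N_{i+2}$ estimates $\Psi-\Psi(b)$ within $\gamma_i$ on all of $U_{i-1}$. Let $U_i$ keep the points whose estimate is at least $-\gamma_i$. This preserves the invariant.

Stop after the first stage with $\gamma_i\le\gamma/2$. Return a point with the largest estimate if that estimate is at least $\gamma_i$, and return $b$ otherwise. ∎

**The new test.** Given $(a,\gamma,\varepsilon)$, let $L$ be the least positive integer with $2^L\ge8(L+1)/\varepsilon$. Put $\delta=\varepsilon/(L+1)$ and $r_j=2^{-j}\gamma/\delta$. Start with
$$\mathcal X_0=B(a,r_0),\qquad b_0=a,\qquad\Psi_0=F-\delta\|\cdot-a\|.$$
For $j=0,\dots,L-1$:

1. Cover $\mathcal X_j$ by $O(1)$ balls of radius $r_{j+1}/2$. Let $S$ consist of $b_j$ and the points of $\mathcal X_j$ at distance exactly $r_{j+1}$ from one of their centers.
2. Apply Lemma 12 to $(\Psi_j,S,b_j)$, with $r=r_j$ and accuracy $\delta r_{j+1}/4$, to get $b_{j+1}$.
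3. Choose a center $z$ within $r_{j+1}/2$ of $b_{j+1}$. Set $\mathcal X_{j+1}=\mathcal X_j\cap B(z,r_{j+1})$ and $\Psi_{j+1}=\Psi_j-\delta\|\cdot-b_{j+1}\|$.

Finally, estimate $F(b_L)-F(a)$ within $\gamma/8$ by sampling on $[a,b_L]$. The test succeeds and returns $b_L$ if the estimate is at least $5\gamma/8$.

**Correctness.** A success is clearly correct. The values $\Psi_j(b_j)$ are non-decreasing, so they are at least $F(a)$.

By induction, $\Psi_j<\Psi_j(b_j)$ on the boundary of $\mathcal X_j$ relative to $\mathcal X_0$. Indeed, old boundary points keep this property. A new one lies in $S$, so its $\Psi_j$-value exceeds that of $b_{j+1}$ by at most $\delta r_{j+1}/4$. Its new penalty is at least $\delta r_{j+1}/2$.

A maximizer $x$ of $\Psi_L$ on $\mathcal X_L$ is therefore a local maximizer on $\mathcal X_0$. It satisfies $\|x-b_L\|\le2r_L\le\gamma/4$ and $F(x)-F(a)\ge\delta\|x-a\|$. If the test fails, then $F(x)<F(a)+\gamma$, so $\|x-a\|<r_0$. Thus $x$ is a local maximizer of $\Psi_L$ on the simplex, and $\sigma(x)\le(L+1)\delta=\varepsilon$. This gives $\operatorname{gap}(a)\le c\varepsilon^\beta+\gamma$.

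**Regret.** We have $F(a)-F\le\Psi_j(b_j)-\Psi_j$. By Lemma 12, the $L$ steps take $\widetilde O(\varepsilon^{-p})$ rounds and lose $\widetilde O(\gamma\varepsilon^{-p})$ relative to $F(a)$. The final estimate takes $\widetilde O(\varepsilon^{-2})$ rounds, each losing at most $r_0$. Its loss is $\widetilde O(\gamma\varepsilon^{-3})$, which is no larger.

Run Algorithm 2 with this test, playing $a$ if necessary so that each test lasts at least $\varepsilon^{-p}$ rounds. Every test that starts then has $\varepsilon\ge0.95\,T^{-1/p}$. The proof of Lemma 2 did not use separability. Hence there are $O(\log T)$ tests, each with cumulative regret
$$\widetilde O\big((1+c)\varepsilon^{\beta-p}\big)=\widetilde O\big((1+c)T^{1-\beta/p}\big).$$
Dividing by $T$ completes the proof. ∎
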